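# Nonstationary covariances beyond Gaussian mixtures: a Sobolev threshold for the anisotropy field

Claude

*Autonomous unpublished manuscript*

## Abstract

The Paciorek–Schervish formula turns an isotropic correlation function $\phi$ and a field of anisotropy matrices into a nonstationary kernel. This kernel is known to be a covariance when $\phi$ is a Gaussian mixture, a condition that excludes compact supports and hole effects. We ask for which anisotropy fields the condition is needed, in a fixed dimension $d$ and at short ranges.

We consider rapidly decaying functions $\phi$ that behave at the origin like a Matérn covariance of smoothness $\nu$ and are smooth elsewhere, apart from finitely many breakpoints of power type. If the anisotropy field is continuous but belongs to the Sobolev space $H^{\nu+d/2}$ on no ball, the kernel is indefinite at all sufficiently short ranges, unless $\phi$ is a Gaussian mixture. If the field belongs to $H^{\nu+d/2}$, the kernel is positive definite on any given compact set at all sufficiently short ranges, provided that the spectral density of $\phi$ dominates a multiple of the Matérn one and that the breakpoints are flat enough.

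For infinitely differentiable fields, a weaker flatness condition suffices. It covers the spherical and $C^2$ Wendland models in the plane. In three dimensions, the spherical model fails at all sufficiently short ranges for an explicit polynomial field.

**Keywords:** Gaussian mixtures; locally varying anisotropy; compact support; hole effect; Sobolev spaces; Gårding inequality

## 1 Introduction

The range and the orientation of spatial dependence often change across a region. Building on the kernel convolutions of Higdon et al. (1999), Paciorek and Schervish (2006) gave a closed formula that combines an isotropic correlation function $\phi$ with an arbitrary field of anisotropy matrices. It has been extended to varying smoothness (Stein, 2005) and to multivariate and space-time fields (Schlather, 2010; Kleiber and Nychka, 2012). It can be simulated by spectral methods (Emery and Arroyo, 2018), and it serves as a layer of deep Gaussian processes (Dunlop et al., 2018). Allard et al. (2025) unify and extend many of these constructions by starting from their common assumption, namely that $\phi$ is a scale mixture of Gaussian kernels.

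By Schoenberg (1938), this assumption means that $\phi$ is valid in every dimension. The formula, however, is used in one fixed dimension, where the spherical, Wendland and hole effect models are also available. Nonstationary covariances with compact support have been obtained from other formulas (Gaspari et al., 2006; Kleiber and Porcu, 2015). Noack et al. (2025, Section 4.2) insert a Wendland function directly into the Paciorek–Schervish formula and appeal to kernel convolution. That argument yields the formula for Gaussian kernels and their mixtures, and does not settle the Wendland case. For the stationary Gneiting class, generators other than mixtures are studied by Zastavnyi and Porcu (2011) and Emery and Porcu (2023). We know of no corresponding result for a given anisotropy field.

This paper therefore asks: *which anisotropy fields force $\phi$ to be a Gaussian mixture?* We work at short ranges, within a class of functions $\phi$ of smoothness $\nu$ defined in Section 2.2. The answer has three parts. Firstly, any single continuous field that is nowhere of class $H^{\nu+d/2}$ forces a Gaussian mixture, however small its variations. Secondly, fields of class $H^{\nu+d/2}$ do not: on compact sets, a lower bound on the spectral density and a flatness condition at the breakpoints are enough. Thirdly, a zero of the spectral density can destroy validity even for a polynomial field.

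We restrict attention to univariate kernels on Euclidean domains. Section 2 sets the notation. Sections 3 and 4 treat rough and regular anisotropy fields, respectively. Section 5 applies the results to classical models, and Section 6 discusses their limits. The two theorems are proved in the appendices.

## 2 Reminders and setting

We write $h^t$ for a transpose, $|A|$ for a determinant, and $\langle\omega\rangle=(1+\|\omega\|^2)^{1/2}$. The space $\mathbb S$ of symmetric $d\times d$ matrices has dimension $N=d(d+1)/2$ and scalar product $k\cdot A=\operatorname{tr}(kA)$. Its positive definite cone is $\mathbb S_+$. A kernel is *valid* on a set if it is positive semidefinite there. Throughout, $\nu>0$ and

$$\tau=\nu+d/2 .$$

The $L^2$ Sobolev space of order $\tau$ on $\mathbb R^d$ is $H^\tau$, and $H^\tau(B)$ consists of the restrictions of its elements to an open ball $B$. Since $\tau>d/2$, these functions are continuous.

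### 2.1 The nonstationary construction

For an isotropic function $\phi(h)=\varphi(\|h\|^2)$ and $A\in\mathbb S_+$, put

$$F_\phi(h,A)=|A|^{-1/2}\phi(A^{-1/2}h).$$

If $\phi$ has spectral density $\mu(\omega)=(2\pi)^{-d}\int e^{-ih^t\omega}\phi(h)\,dh$, then $F_\phi(\cdot,A)$ has spectral density $\mu(A^{1/2}\omega)$. Given a continuous *anisotropy field* $s\mapsto\Sigma_s\in\mathbb S_+$ and a range $\varepsilon>0$, the Paciorek–Schervish kernel is

$$C_\varepsilon(s,s')=|\Sigma_s|^{1/4}|\Sigma_{s'}|^{1/4}\,F_\phi\Big(\frac{s-s'}{\varepsilon},\frac{\Sigma_s+\Sigma_{s'}}2\Big).\tag{1}$$

A small $\varepsilon$ means that the anisotropy changes little over one correlation length.

Let $\mathcal C_\infty$ be the class of Gaussian mixtures $\int e^{-\xi\|h\|^2}P(d\xi)$, where $P$ is a probability measure on $[0,\infty)$. If $\phi\in\mathcal C_\infty$, then (1) is valid for every field and every range (Paciorek and Schervish, 2006).

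### 2.2 A class of isotropic functions

We call $\phi_0(h)=\int e^{ih^t\omega}\mu_0(\omega)\,d\omega$ *Matérn-like* if $\mu_0$ is real, isotropic and smooth, with

$$|\partial^\alpha\mu_0(\omega)|\le c_\alpha\langle\omega\rangle^{-2\tau-|\alpha|}\quad\text{for every multi-index }\alpha .$$

No sign is imposed on $\mu_0$. Such a function is smooth away from the origin and decays rapidly. Standard examples are the Matérn covariance of smoothness $\nu$ and the functions $p_1(h)+\|h\|^{2\nu}p_2(h)$ with isotropic $p_1,p_2\in C_c^\infty(\mathbb R^d)$.

The class $\mathcal S_\nu$ consists of the functions with $\phi(0)=1$ of the form

$$\phi(h)=\phi_0(h)+\sum_{l=1}^L\chi_l(\|h\|^2)\,\big(x_l-\|h\|^2\big)_+^{m_l},\tag{2}$$

where $\phi_0$ is Matérn-like, $\chi_l\in C_c^\infty((0,\infty))$, and $x_l,m_l>0$. We call the $x_l$ *breakpoints* and $m=\min_l m_l$ the *flatness*, with $m=\infty$ if $L=0$. For instance, the spherical model has $\nu=1/2$ and one breakpoint, at the edge of its support, with $m=2$.

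## 3 Rough anisotropy fields

**Theorem 1** *Let $\phi\in\mathcal S_\nu$. Let $\Sigma$ be a continuous anisotropy field on a nonempty open set $U\subset\mathbb R^d$, and suppose that $\Sigma\in H^\tau(B)$ for no ball $B\subset U$. The following are equivalent:*

1. *$C_\varepsilon$ is valid on $U$ for every $\varepsilon>0$;*
2. *$C_\varepsilon$ is valid on $U$ for a sequence of ranges tending to $0$;*
3. *$\phi\in\mathcal C_\infty$.*

The proof is given in Appendix B. Thus, for $\phi\in\mathcal S_\nu\setminus\mathcal C_\infty$, the kernel is indefinite at *every* sufficiently short range. The field may be arbitrarily close to a constant, and roughness of a single matrix entry is enough.

The mechanism is as follows. Formula (1) is the restriction, to the graph of $\Sigma$, of a kernel in the variables $(s,A)$. The functions associated with this larger kernel are $H^\tau$ in $s$ and smooth in $A$. If those vanishing on the graph had $A$-gradients spanning $\mathbb S$, the implicit function theorem would place $\Sigma$ in $H^\tau$. There is therefore a direction along which they all vanish to infinite order, and positivity on the graph passes to all derivatives in that direction. This makes the spectral density completely monotone in $\|\omega\|^2$. Describing the tangent directions of a rough set through the functions that vanish on it is in the spirit of Glaeser (1958).

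## 4 Regular anisotropy fields

### 4.1 Validity without a mixture representation

**Theorem 2** *Let $\phi\in\mathcal S_\nu$ have flatness $m$ and a spectral density satisfying*

$$\mu(\omega)\ge c\,\langle\omega\rangle^{-2\tau},\qquad\omega\in\mathbb R^d,\tag{3}$$

*for some $c>0$. Let $\Sigma$ be an anisotropy field on an open neighborhood $U$ of a compact set $D$. Assume either*

*(a) $\Sigma\in H^\tau_{\rm loc}(U)$ and $m\ge4\nu+(d+3)^2/2$, the value $m=\infty$ being allowed; or*

*(b) $\Sigma\in C^\infty(U)$ and $m>2\nu+(d-1)/2$.*

*Then there is $\varepsilon_0>0$ such that $C_\varepsilon$ is strictly positive definite on $D$ for all $\varepsilon\le\varepsilon_0$.*

The proof, given in Appendix C, adapts the inequality of Gårding (1953) and treats the breakpoints as oscillatory integrals. The variations of $\Sigma$ over $D$ may be large. Taken together, the two theorems locate the threshold.

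**Corollary 1** *Let $\phi\in\mathcal S_\nu\setminus\mathcal C_\infty$ satisfy (3) and the flatness condition in (a), and let $\Sigma$ be a continuous anisotropy field on an open set. Let $O_{\rm reg}$ be the set of points near which $\Sigma$ is $H^\tau$. Let $O_{\rm val}$ be the set of points having a neighborhood on which $C_\varepsilon$ is valid for all sufficiently small $\varepsilon$. Then*

$$O_{\rm reg}\subset O_{\rm val}\subset\overline{O_{\rm reg}} .$$

**Proof:** For the first inclusion, apply Theorem 2 to a small closed ball. For the second, apply Theorem 1 to any ball disjoint from $O_{\rm reg}$. □

### 4.2 Zeros of the spectral density

Bochner's condition $\mu\ge0$ is not sufficient, even for a very regular field.

**Proposition 1** *Let $d\ge2$. Let $\phi$ be a continuous, compactly supported, isotropic covariance with spectral density $g(\|\omega\|^2)$, where $g(x_*)=0$ and $g''(x_*)>0$ for some $x_*>0$. Let $b,R>0$ with $bR>\pi$, and*

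$$\Sigma_s=\begin{pmatrix}1&bs_1\\ bs_1&1+b^2s_1^2\end{pmatrix}\oplus I_{d-2}.$$

*Then $C_\varepsilon$ is indefinite on $[-R,R]^d$ for all sufficiently small $\varepsilon$.*

**Proof:** Put $\bar s=(s_1+s_1')/2$. The upper block of $(\Sigma_s+\Sigma_{s'})/2$ equals

$$\begin{pmatrix}1&0\\ b\bar s&1\end{pmatrix}\begin{pmatrix}1&0\\0&1+b^2(s_1-s_1')^2/4\end{pmatrix}\begin{pmatrix}1&b\bar s\\0&1\end{pmatrix}.$$

In the coordinates $z=(s_1,s_2-bs_1^2/2,s_3,\dots,s_d)$, the kernel is therefore stationary. It equals $k_\theta((z-z')/\varepsilon)$, where $\theta=b^2\varepsilon^2/4$ and

$$k_\theta(h)=(1+\theta h_1^2)^{-1/2}\,\phi\big(h_1,\,(1+\theta h_1^2)^{-1/2}h_2,\,h_3,\dots,h_d\big).$$

After a change of variable, the spectral density of $k_\theta$ is

$$\mu_\theta(\omega)=(2\pi)^{-d}\int\phi(h)\exp\Big(-i\omega^th-i\omega_2h_2\big(\sqrt{1+\theta h_1^2}-1\big)\Big)dh .$$

Hence $|\mu_\theta-\mu|\le C\theta\|\omega\|$ and $\partial_\theta\mu_\theta|_{\theta=0}=-\frac12\omega_2\,\partial_1^2\partial_2\mu$. At $\omega_*=(0,\sqrt{x_*},0,\dots,0)$, this derivative is $-2x_*g''(x_*)$, while $\mu$ and its gradient vanish. The second derivatives of $\mu$ are bounded. It follows that

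$$\varepsilon^{-2}\mu_\theta(\omega_*+\varepsilon\zeta)\longrightarrow2x_*g''(x_*)\,\big(\zeta_2^2-b^2/4\big),$$

with domination by $C\langle\zeta\rangle^2$.

Test the kernel against $e^{i\omega_*^tz/\varepsilon}u(z)$, where $u\in C_c^\infty$. Divided by $\varepsilon^{d+2}$, the quadratic form converges to a positive multiple of $\|\partial_2u\|_2^2-\frac{b^2}4\|u\|_2^2$. The first Dirichlet eigenvalue of $(-R,R)$ is $\pi^2/(4R^2)<b^2/4$. The limit is thus negative for a suitable product function $u$ supported in $(-R,R)^d$. If its first factor is supported close enough to $z_1=0$, then $u$ is supported in the image of the cube under $s\mapsto z$. □

## 5 Illustration

We write $r=\|h\|$. Gaussian mixtures are strictly positive, so none of the models in Examples 1–3 belongs to $\mathcal C_\infty$.

**Example 1 (Hole effect in the plane)** Let $\phi=e^{-r}\cos(br)$ with $0<b<1$, and put $z=1+ib$. The spectral density is the real part of $z(z^2+\|\omega\|^2)^{-3/2}/(2\pi)$. The argument of this number lies between $-2\arg z$ and $\arg z$, and $\arg z<\pi/4$. Hence $\phi$ is Matérn-like with $\nu=1/2$, and (3) holds. At short ranges and on compact sets with nonempty interior, (1) is valid for every $H^{3/2}$ field. It is invalid for every continuous field that is nowhere $H^{3/2}$.

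**Example 2 (Compact supports in the plane)** The spherical model $\frac12(1-r)_+^2(2+r)$ has $(\nu,m)=(1/2,2)$. The function $(1-r)_+^4(1+4r)$ of Wendland (1995) has $(\nu,m)=(3/2,4)$. Both satisfy $m>2\nu+1/2$.

Both are covariances in $\mathbb R^3$ with analytic isotropic spectral densities, so integrating out one frequency gives a strictly positive planar density. At infinity, the term in $r^{2\nu}$ contributes a nonzero multiple of $\|\omega\|^{-2\tau}$. The breakpoint contributes $O(\|\omega\|^{-m-3/2})$, which is smaller. Thus (3) holds, and Theorems 1 and 2(b) apply. The same reasoning covers the Askey function $(1-r)_+^m$ for $m\ge2$, and Theorem 2(a) applies to it for $m\ge15$.

**Example 3 (The spherical model in three dimensions)** Here $g(x)$ is proportional to $x^{-3/2}J_{3/2}(\sqrt x/2)^2$, which has double zeros. Proposition 1 applies, so the positive conclusion of Example 2 does not extend to $\mathbb R^3$.

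**Example 4 (Random anisotropy)** Hierarchical models often place a Gaussian prior on the anisotropy. Let $\Sigma_s=\exp(\sum_aY_a(s)E_a)$, where the $E_a\in\mathbb S$ are linearly independent and the $Y_a$ are continuous Gaussian Matérn fields. Let $\nu'$ be the smallest of their smoothness parameters.

The embedding $H^{\nu'+d/2}(B)\subset H^\tau(B)$ holds and is Hilbert–Schmidt exactly when $\nu'>\tau$. By the zero–one law in Lukić and Beder (2001), a Matérn field of smoothness $\nu'$ therefore lies in $H^\tau(B)$ with probability one if $\nu'>\tau$, and with probability zero otherwise. The matrix exponential and logarithm preserve $H^\tau(B)$, and it suffices to consider countably many balls.

Take $\phi$ as in Corollary 1 and a compact set $D$ with nonempty interior. Almost surely, for all sufficiently small $\varepsilon$,

$$C_\varepsilon\text{ is valid on }D\iff\nu'>\nu+d/2 .$$

The negative half needs only $\phi\in\mathcal S_\nu\setminus\mathcal C_\infty$. The planar Wendland model of Example 2 is thus almost surely invalid at short ranges under a prior with $\nu'=5/2$, although the anisotropy is then twice continuously differentiable.

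## 6 Discussion

In the setting of Corollary 1, the need for a Gaussian mixture is governed by the regularity of the anisotropy field, and the threshold is $H^{\nu+d/2}$. For fields that are nowhere this regular, the mixture framework of Allard et al. (2025) omits no function of $\mathcal S_\nu$ that is valid at arbitrarily short ranges. For regular fields, the same closed formula also accommodates hole effects and compact supports.

The results have several limits. They give neither a numerical value of $\varepsilon_0$ nor the size of the negative eigenvalues, which may be very small on a given design. Corollary 1 leaves undecided the nowhere dense boundary of $O_{\rm reg}$, for instance a line along which $\Sigma$ has a sufficiently sharp cusp. The flatness bound in Theorem 2(a) is not optimized. For the planar spherical and $C^2$ Wendland models, we have treated infinitely differentiable fields and fields that are nowhere $H^\tau$, but not the intermediate cases. Finally, the borderline $m=2\nu+(d-1)/2$, which contains the $C^2$ Wendland model in $\mathbb R^3$, is not covered by Theorem 2.

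## A Preliminary material

We use the following standard facts, valid for $\tau>d/2$ (Taylor, 1991, Chapter 3). The spaces $H^\tau$ and $H^\tau(B)$ are Banach algebras. The space $H^\tau(B)$ is stable under composition with functions that are smooth near the closure of the range. For real $u\in H^\tau$,

$$\|e^{iu}-1\|_{H^\tau}\le C\,(1+\|u\|_\infty)^{\lfloor\tau\rfloor+1}\|u\|_{H^\tau}.\tag{4}$$

For a bounded continuous kernel $K$, let $\|K\|_\tau$ be the norm of its integral operator from $H^{-\tau}$ to $H^\tau$. Dirac masses belong to $H^{-\tau}$ and are the limits of their mollifications. So if $\|K\|_\tau<\infty$, the associated bilinear form takes the value $K(s,s')$ at $(\delta_s,\delta_{s'})$.

We put $J=(1-\Delta)^{\tau/2}$ and denote by $M_\sigma$ the Fourier multiplier with symbol $\sigma$. Functions of $s$ act by multiplication.

**Lemma 1** *Let $b=c+b_0$ with $c\in\mathbb C$ and $b_0\in H^\tau$, and put $b_\varepsilon(s)=b(\varepsilon s)$ for $0<\varepsilon\le1$. Let $\sigma$ be bounded and Lipschitz, and let $B$ be the unit ball. The three quantities*

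$$\|Jb_\varepsilon J^{-1}-b_\varepsilon\|_{L^2\to L^2},\qquad\|b_\varepsilon-b(0)\|_{H^\tau(B)},\qquad\|M_\sigma b_\varepsilon-b_\varepsilon M_\sigma\|_{L^2\to L^2}$$

*tend to $0$ with $\varepsilon$. The first two are at most $C\|b_0\|_{H^\tau}$.*

**Proof:** We may take $c=0$. Write $b(s)=\int\hat b(\zeta)e^{i\zeta^ts}d\zeta$, where $\|\hat b\|_{L^1}\le C\|b\|_{H^\tau}$. The part of $b_\varepsilon$ coming from $\|\zeta\|>1/\varepsilon$ has $H^\tau$ norm at most $C\varepsilon^\nu\|b\|_{H^\tau}$. By the algebra property, its contribution to each quantity is at most of this order. For a single wave $e^{i\varepsilon\zeta^ts}$ with $\varepsilon\|\zeta\|\le1$, each quantity is at most $C\varepsilon\|\zeta\|$. Integrate against $|\hat b|$ and use dominated convergence. □

## B Proof of Theorem 1

The implication 3 ⇒ 1 is the theorem of Paciorek and Schervish, and 1 ⇒ 2 is trivial. Assume 2.

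For balls $B\subset\mathbb R^d$ and $V\subset\mathbb S$, let $\mathcal X(B,V)$ be the set of real functions $u(s,A)$ such that $A\mapsto u(\cdot,A)$ is a $C^\infty$ map from $V$ to $H^\tau(B)$. This is an algebra of continuous functions. It is stable under differentiation in $A$ and under inversion of elements bounded away from zero.

For $s\in U$, let $\mathcal I_s$ be the space of germs at $(s,\Sigma_s)$ of such functions that satisfy $u(y,\Sigma_y)=0$ for all $y$ near $s$. Define

$$\operatorname{rk}(s)=\dim\{\nabla_Au(s,\Sigma_s):u\in\mathcal I_s\}.$$

**Step 1: $\operatorname{rk}(s)<N$ everywhere.** Suppose that $\operatorname{rk}(s_0)=N$, and put $A_0=\Sigma_{s_0}$. There is then an $\mathbb S$-valued function $u$, with components in $\mathcal I_{s_0}$, whose differential in $A$ at $(s_0,A_0)$ is the identity. For all $s$ near $s_0$, the map $u(s,\cdot)$ is injective on a fixed neighborhood $V_0$ of $A_0$.

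Multiply $u$ by smooth cutoffs and expand it in a Fourier series in $A$. Near $(s_0,A_0)$ we get $u(s,A)=\sum_ku_k(s)e^{ik\cdot A}$, where $k$ runs over a lattice in $\mathbb S$ and $\|u_k\|_{H^\tau}$ decreases faster than any power of $\|k\|$. With $B$ the unit ball and $0\le\delta\le1$, define

$$G_\delta(S)=\sum_ku_k(s_0+\delta\,\cdot)\,e^{ik\cdot S},\qquad S\in H^\tau(B;\mathbb S).$$

By (4) and Lemma 1, $G_\delta$ is a $C^1$ map of this space into itself. As $\delta\to0$, it converges to $G_0$, together with its differential, uniformly on bounded sets. At the constant function $A_0$, the map $G_0$ vanishes and its differential is the identity.

Hence $S\mapsto S-G_\delta(S)$ is a contraction of any sufficiently small closed ball around $A_0$, once $\delta>0$ is small enough. Its fixed point takes values in $V_0$ and satisfies $u(s_0+\delta y,S(y))=0$. By continuity of $\Sigma$ and injectivity, $S(y)=\Sigma_{s_0+\delta y}$ for small $\delta$. Thus $\Sigma$ is $H^\tau$ on a ball, contrary to the hypothesis.

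**Step 2: a derivation preserving $\mathcal I_s$.** Now choose $s_0\in U$ at which the rank takes its maximum value $q<N$, and put $A_0=\Sigma_{s_0}$. Take $u_1,\dots,u_q\in\mathcal I_{s_0}$ with independent $A$-gradients at $(s_0,A_0)$, and $E_0\ne0$ orthogonal to these gradients. Choose balls $B\ni s_0$ and $V\ni A_0$, with $B\subset U$, $\overline V\subset\mathbb S_+$ and $\Sigma(B)\subset V$, so small that:

- the $u_i$ belong to $\mathcal X(B,V)$ and vanish on the graph of $\Sigma$ over $B$;
- the Gram determinant of their $A$-gradients is bounded away from zero on $B\times V$.

Let $E(s,A)$ be the orthogonal projection of $E_0$ onto the orthogonal complement of the $\nabla_Au_i(s,A)$. Its components belong to $\mathcal X(B,V)$, and $E(s_0,A_0)=E_0$. Put $\mathcal L=E\cdot\nabla_A$.

Let $s\in B$ and $u\in\mathcal I_s$. For $y$ near $s$ we also have $u\in\mathcal I_y$. By maximality of $q$, the vector $\nabla_Au(y,\Sigma_y)$ is a combination of the $\nabla_Au_i(y,\Sigma_y)$, so $\mathcal Lu(y,\Sigma_y)=0$. Therefore $\mathcal Lu\in\mathcal I_s$, and by induction

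$$\mathcal L^nu(s,\Sigma_s)=0\qquad(s\in B,\ u\in\mathcal I_s,\ n\ge0).\tag{5}$$

**Step 3: positivity passes to derivatives.** Fix $\varepsilon$ such that $C_\varepsilon$ is valid, and put

$$K(s,A;s',A')=F_\phi\Big(\frac{s-s'}\varepsilon,\frac{A+A'}2\Big),\qquad Q=\varepsilon^{-2}(s-s')^t\Big(\frac{A+A'}2\Big)^{-1}(s-s').$$

The kernel $K$ is positive semidefinite on the graph of $\Sigma$. Take finitely many points $P_a=(s_a,\Sigma_{s_a})$, with $s_a\in B$, such that no $Q(P_a,P_b)$ is a breakpoint. We claim that, for every $n$,

$$\big[\mathcal L^i\mathcal L'^{\,j}K(P_a;P_b)\big]_{(a,i),(b,j)},\quad0\le i,j\le n,\quad\text{is positive semidefinite,}\tag{6}$$

where $\mathcal L'$ acts on the second argument.

Choose $\chi\in C_c^\infty(B\times V)$ equal to $1$ near each $P_a$, such that $Q$ avoids the breakpoints on $\operatorname{supp}\chi\times\operatorname{supp}\chi$. Let $\tilde K=(\chi\otimes\chi)K$. The breakpoint terms in (2) contribute a smooth, compactly supported kernel to $\tilde K$. Each $A$-derivative of $F_{\phi_0}(\cdot,A)$ has a spectral density that is $O(\langle\omega\rangle^{-2\tau})$. Hence every derivative of $\tilde K$ in $(A,A')$, viewed as a kernel in $(s,s')$, is bounded in the norm $\|\cdot\|_\tau$, uniformly in $(A,A')$.

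Expand $\tilde K$ in the real trigonometric basis $(e_k)$ of a cube containing $\overline V$:

$$\tilde K=\sum_{k,k'}e_k(A)\,e_{k'}(A')\,K_{kk'}(s,s').$$

The norms $\|K_{kk'}\|_\tau$ are symmetric and rapidly decreasing in $(k,k')$. The weights $w_k=e^{-\|k\|}+\sup_{k'}\|K_{kk'}\|_\tau^{1/2}$ are then rapidly decreasing, and $\|K_{kk'}\|_\tau\le w_kw_{k'}$. In the real Hilbert space $\mathcal H=\ell^2(H^{-\tau})$, define

$$\Psi(s,A)=\big(w_k^{1/2}e_k(A)\,\delta_s\big)_k,\qquad\mathcal B(f,f')=\sum_{k,k'}(w_kw_{k'})^{-1/2}K_{kk'}(f_k,f'_{k'}).$$

The form $\mathcal B$ is bounded, with norm at most $\sum_kw_k$, and $\tilde K(P;P')=\mathcal B(\Psi(P),\Psi(P'))$. It is therefore positive semidefinite on the closed span $\mathcal H_0$ of $\{\Psi(y,\Sigma_y):y\in B\}$.

The map $\Psi$ is smooth in $A$, and $u=\langle v,\Psi\rangle_{\mathcal H}$ belongs to $\mathcal X(B,V)$ for every $v\in\mathcal H$. If $v\perp\mathcal H_0$, then $u$ vanishes on the graph, and (5) gives $v\perp\mathcal L^i\Psi(P_a)$. Thus $\mathcal L^i\Psi(P_a)\in\mathcal H_0$. The matrix in (6) is the matrix of $\mathcal B$ on these vectors, which proves the claim.

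**Step 4: short ranges.** Let $\mathcal L_0=E(s_0,\cdot)\cdot\nabla_A$, and let $Z$ be the union of the ellipsoids $\{h:h^tA_0^{-1}h=x_l\}$. For $h\notin Z$, put

$$G_{ij}(h)=\mathcal L_0^i\,\mathcal L_0'^{\,j}\,F_\phi\Big(h,\frac{A+A'}2\Big)\Big|_{A=A'=A_0}.$$

Take finitely many points $h_a$ whose differences avoid $Z$. For small $\varepsilon$ in the given sequence, (6) applies with $s_a=s_0+\varepsilon h_a$. Each $\mathcal L^i$ is a differential operator in $A$ with coefficients continuous in $(s,A)$, and it equals $\mathcal L_0^i$ at $s=s_0$. Letting $\varepsilon\to0$, we find that

$$\big[G_{ij}(h_a-h_b)\big]_{(a,i),(b,j)}\quad\text{is positive semidefinite.}\tag{7}$$

**Step 5: the breakpoints disappear.** Apply (7) to the points $0,h,h'$. When $h,h',h-h'\notin Z$, the Cauchy–Schwarz inequality gives

$$|G_{0j}(h)-G_{0j}(h')|^2\le2\,G_{jj}(0)\,\big(G_{00}(0)-G_{00}(h-h')\big).$$

Since $G_{00}$ is continuous at $0$, each $G_{0j}$ extends continuously across $Z$. For $h\notin Z\cup\{0\}$ and $x=h^tA_0^{-1}h$, the chain rule gives

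$$G_{0j}(h)=|A_0|^{-1/2}\Big(-\tfrac12h^tA_0^{-1}E_0A_0^{-1}h\Big)^j\varphi^{(j)}(x)+\sum_{i<j}p_{ij}(h)\,\varphi^{(i)}(x),$$

with polynomials $p_{ij}$. Follow a ray on which $h^tA_0^{-1}E_0A_0^{-1}h\neq0$. By induction on $j$, every $\varphi^{(j)}$ extends continuously across the breakpoints. So $\varphi$ is smooth on $(0,\infty)$. Then $\phi-\phi_0\in C_c^\infty$, and $\phi$ is itself Matérn-like.

**Step 6: complete monotonicity.** Write $\mu(\omega)=g(\|\omega\|^2)$. The functions $G_{ij}$ are now continuous everywhere, so (7) holds for all configurations.

Let $A(\lambda)$ be the integral curve of $E(s_0,\cdot)$ with $A(0)=A_0$, and put $x(\lambda)=\omega^tA(\lambda)\omega$. The matrix-valued covariance $[G_{ij}]_{i,j\le n}$ has the continuous, integrable spectral density

$$\Big[\partial_\lambda^i\,\partial_{\lambda'}^j\;g\Big(\frac{x(\lambda)+x(\lambda')}2\Big)\Big|_{\lambda=\lambda'=0}\Big]_{i,j\le n}.$$

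By the matrix form of Bochner's theorem, this matrix is positive semidefinite for every $\omega$.

Choose $\omega$ with $x'(0)=\omega^tE_0\omega\ne0$. At $\lambda=0$, the derivative $\partial_x^n$ is then a linear combination of the $\partial_\lambda^i$, $i\le n$. Consequently

$$0\le\partial_x^n\partial_y^n\,g\Big(\frac{x+y}2\Big)\Big|_{x=y=x(0)}=4^{-n}g^{(2n)}(\omega^tA_0\omega).$$

Rescaling $\omega$ shows that $g^{(2n)}\ge0$ on $(0,\infty)$ for all $n$. Each odd derivative is then nondecreasing. It tends to $0$ at infinity, so it is nonpositive.

By Bernstein's theorem (Widder, 1941), $g(x)=\int e^{-xy}\,\Pi(dy)$ for a positive measure $\Pi$ on $[0,\infty)$. It has no atom at $0$, because $g$ vanishes at infinity. Fourier inversion gives

$$\phi(h)=\int(\pi/y)^{d/2}e^{-\|h\|^2/(4y)}\,\Pi(dy).$$

Since $\phi(0)=1$, we conclude that $\phi\in\mathcal C_\infty$. □

## C Proof of Theorem 2

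Replace $\Sigma$ by $\chi\Sigma+(1-\chi)I_d$, where $\chi\in C_c^\infty(U)$ takes values in $[0,1]$ and equals $1$ on $D$. Then $\Sigma-I_d$ belongs to $H^\tau$, and to $C_c^\infty$ in case (b). The values of $\Sigma$ lie in a compact convex set $V\subset\mathbb S_+$. Fix a compact neighborhood $V'\subset\mathbb S_+$ of $V$.

For an isotropic function $\psi$ with spectral density $\mu_\psi$, put

$$K_\varepsilon^\psi(s,s')=F_\psi\Big(s-s',\frac{\Sigma_{\varepsilon s}+\Sigma_{\varepsilon s'}}2\Big),\qquad a_\psi(A,\omega)=(2\pi)^d\langle\omega\rangle^{2\tau}\mu_\psi(A^{1/2}\omega).$$

It suffices to show that $K_\varepsilon^\phi$ is strictly positive definite on $\mathbb R^d$ for small $\varepsilon$. For a constant field $A$, Plancherel's theorem gives $\|K^\psi_\varepsilon\|_\tau=\sup_\omega|a_\psi(A,\omega)|$.

### C.1 The Matérn-like part

We separate the variables $A$ and $\omega$ by a Fourier series, a device used by Coifman and Meyer (1978).

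**Lemma 2** *Let $\psi$ be Matérn-like, and put $q=N+2\lfloor\tau\rfloor+5$.*

*(i) For $\varepsilon\le1$, we have $\|K_\varepsilon^\psi\|_\tau\le C\max_{|\beta|\le q}\sup_{V'\times\mathbb R^d}|\partial_A^\beta a_\psi|$, with $C$ independent of $\psi$ and $\varepsilon$.*

*(ii) If $c'<\inf_{V\times\mathbb R^d}a_\psi$, then for all sufficiently small $\varepsilon$ we have $\langle K_\varepsilon^\psi f,f\rangle\ge c'\|f\|_{H^{-\tau}}^2$ for every $f\in H^{-\tau}$.*

**Proof:** All $A$-derivatives of $a_\psi$ are bounded and Lipschitz in $\omega$, uniformly on $V'$. Multiply $a_\psi$ by a cutoff in $A$, equal to $1$ on $V$ and supported in $V'$, and expand:

$$a_\psi(A,\omega)=\sum_ke^{2ik\cdot A}\sigma_k(\omega),\qquad A\in V.$$

The $\sigma_k$ are Lipschitz, and $\|\sigma_k\|_\infty$ is at most $C(1+\|k\|)^{-q}$ times the maximum in (i). With $b_k(s)=e^{ik\cdot\Sigma_{\varepsilon s}}$, we obtain

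$$JK_\varepsilon^\psi J=\sum_k(Jb_kJ^{-1})\,M_{\sigma_k}\,(J^{-1}b_kJ).$$

The last factor is the adjoint of $J\bar b_kJ^{-1}$. By (4) and Lemma 1, each outer factor has norm at most $C(1+\|k\|)^{\lfloor\tau\rfloor+2}$ on $L^2$. Summation proves (i).

Lemma 1 and dominated convergence also give, in operator norm,

$$JK_\varepsilon^\psi J=\sum_kb_k^2M_{\sigma_k}+o(1).$$

The sum on the right is the operator $f\mapsto\int e^{is^t\omega}a_\psi(\Sigma_{\varepsilon s},\omega)\hat f(\omega)\,d\omega$, which we denote by $\operatorname{Op}(a_\psi)$.

On a small neighborhood of $V$, the function $p=(a_\psi-c')^{1/2}$ has the same regularity as $a_\psi$. It therefore has an expansion with rapidly decreasing Lipschitz coefficients $p_k$. By Lemma 1 again,

$$\operatorname{Op}(p)\operatorname{Op}(p)^*=\sum_{k,k'}b_k^2\,M_{p_k\bar p_{k'}}\,\bar b_{k'}^2=\sum_{k,k'}b_k^2\,\bar b_{k'}^2\,M_{p_k\bar p_{k'}}+o(1)=\operatorname{Op}(a_\psi)-c'+o(1).$$

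Thus $JK_\varepsilon^\psi J\ge c'-o(1)$. Applying this with a slightly larger $c'$ proves (ii). □

### C.2 The breakpoints

We use the following theorem (Hörmander, 1973; Stein, 1993, Chapter IX, Section 1). Let $\Theta$ be real and smooth, let $w\in C_c^\infty(\mathbb R^n\times\mathbb R^n)$, and suppose that the mixed Hessian of $\Theta$ is invertible on the support of $w$. For $\Lambda\ge1$, the operator with kernel $we^{i\Lambda\Theta}$ then has norm at most $C\Lambda^{-n/2}$ on $L^2$. The constant depends only on the size of the support, a lower bound for the absolute value of the determinant, and bounds on finitely many derivatives of $w$ and $\Theta$ near the support.

Let $\eta(x)=\int\hat\eta(\lambda)e^{i\lambda x}d\lambda$ be real, with $\hat\eta$ smooth and supported in $1/2\le|\lambda|\le2$. For $x_*>0$, $\chi\in C_c^\infty((0,\infty))$ and $\Lambda\ge1$, put

$$\psi_\Lambda(h)=\chi(\|h\|^2)\,\eta\big(\Lambda(x_*-\|h\|^2)\big),\qquad\gamma=2\tau-\frac{d+1}2=2\nu+\frac{d-1}2 .$$

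**Lemma 3** *There are $C,\varepsilon_1>0$ such that, for $\Lambda\ge1$ and $\varepsilon\le\varepsilon_1$, the norm $\|K_\varepsilon^{\psi_\Lambda}\|_\tau$ is at most $C\Lambda^{\gamma+q}$ in case (a) and at most $C\Lambda^\gamma$ in case (b). In both cases, $|a_{\psi_\Lambda}|\le C\Lambda^\gamma$ on $V'\times\mathbb R^d$.*

**Proof:** Suppose first that $\Sigma$ is smooth. Put $h=s-s'$ and $Q=h^t\big((\Sigma_{\varepsilon s}+\Sigma_{\varepsilon s'})/2\big)^{-1}h$. Consider the operator $T$ with kernel

$$v(s,s')\,\eta\big(\Lambda(x_*-Q)\big),\tag{8}$$

where $v$ has bounded derivatives of every order and vanishes for $\|h\|$ larger than a fixed constant. We show that $\|T\|_{L^2\to L^2}\le C\Lambda^{-(d+1)/2}$. By a partition of unity with bounded overlap, we may assume that $v$ is supported in a ball of fixed radius.

Following the treatment of averaging operators in Stein (1993, Chapter XI), we add one variable on each side. Fix a nonzero $\kappa\in C_c^\infty((1,2))$, and set

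$$\Theta(y,s;y',s')=yy'(x_*-Q),\qquad w=\kappa(y)\,y\,\hat\eta(yy')\,v(s,s').$$

The operator with kernel $we^{i\Lambda\Theta}$ maps $\mathbf 1_{[-2,2]}(y')f(s')$ to $\kappa(y)\,Tf(s)$. For a constant field $A$, the determinant of the mixed Hessian is

$$\det\begin{pmatrix}x_*-Q&2y'h^tA^{-1}\\-2yA^{-1}h&2yy'A^{-1}\end{pmatrix}=(2yy')^d\,|A|^{-1}(x_*+Q),$$

which is bounded away from zero on the support of $w$. On each ball, the actual phase is within $O(\varepsilon)$ in $C^2$ of the phase of a constant field $A\in V$, and its derivatives are uniformly bounded. For $\varepsilon\le\varepsilon_1$, Hörmander's theorem with $n=d+1$ gives the stated bound on $T$.

A derivative of (8) of order at most $j$ in each of $s$ and $s'$ is a finite sum of kernels of the same type, with factors at most $\Lambda^{2j}$. Hence $T$ has norm at most $C\Lambda^{2j-(d+1)/2}$ from $H^{-j}$ to $H^j$, for every integer $j\ge0$. Interpolation gives $\|T\|_\tau\le C\Lambda^\gamma$, which settles case (b).

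The same argument applies uniformly to constant fields $A\in V'$. The function $\partial_A^\beta F_{\psi_\Lambda}(s-s',A)$ is a finite sum of kernels (8) for such a field, with factors at most $\Lambda^{|\beta|}$. By Plancherel's theorem, $|\partial_A^\beta a_{\psi_\Lambda}|\le C\Lambda^{\gamma+|\beta|}$. This gives the last assertion, and case (a) follows from Lemma 2(i). □

### C.3 Conclusion

The function $x_+^{m_l}$ is homogeneous, and its Fourier transform is smooth away from the origin. A dyadic partition of unity in frequency therefore gives, for each $n\ge0$,

$$x_+^{m_l}=v_{l,n}(x)+\sum_{j>n}2^{-jm_l}\eta_l(2^jx),$$

where $v_{l,n}$ is smooth and $\eta_l$ is as in Section C.2. Substitution in (2) yields $\phi=\phi_n+\rho_n$, where $\phi_n$ is Matérn-like and

$$\rho_n(h)=\sum_{l=1}^L\sum_{j>n}2^{-jm_l}\chi_l(\|h\|^2)\,\eta_l\big(2^j(x_l-\|h\|^2)\big).$$

This series converges uniformly, and its terms have a common compact support.

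By (3), there is $c_0>0$ with $a_\phi\ge4c_0$ on $V\times\mathbb R^d$. In case (b) we have $m>\gamma$. In case (a),

$$\gamma+q\le4\nu+\frac{d^2+4d+9}2<m .$$

Lemma 3 thus provides an $n$ such that $|a_{\rho_n}|\le c_0$ on $V\times\mathbb R^d$ and $\|K_\varepsilon^{\rho_n}\|_\tau\le c_0$ for all $\varepsilon\le\varepsilon_1$. Fix this $n$. Since $a_{\phi_n}\ge3c_0$, Lemma 2(ii) applies with $c'=2c_0$. For all sufficiently small $\varepsilon$,

$$\langle K_\varepsilon^\phi f,f\rangle\ge c_0\|f\|_{H^{-\tau}}^2,\qquad f\in H^{-\tau}.$$

Taking for $f$ a nonzero finite combination of Dirac masses proves strict positive definiteness. □

## References

Allard, D., Benoit, L., and Obakrim, S. (2025). Modeling and simulating spatio-temporal, multivariate and nonstationary Gaussian Random Fields: a Gaussian mixtures perspective. Preprint.

Coifman, R. R. and Meyer, Y. (1978). Au delà des opérateurs pseudo-différentiels. *Astérisque*, 57.

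Dunlop, M. M., Girolami, M. A., Stuart, A. M., and Teckentrup, A. L. (2018). How deep are deep Gaussian processes? *Journal of Machine Learning Research*, 19(54):1–46.

Emery, X. and Arroyo, D. (2018). On a continuous spectral algorithm for simulating non-stationary Gaussian random fields. *Stochastic Environmental Research and Risk Assessment*, 32:905–919.

Emery, X. and Porcu, E. (2023). Extending the Gneiting class for modeling spatially isotropic and temporally symmetric vector random fields. *Journal of Mathematical Analysis and Applications*, 525(2):127194.

Gårding, L. (1953). Dirichlet's problem for linear elliptic partial differential equations. *Mathematica Scandinavica*, 1:55–72.

Gaspari, G., Cohn, S. E., Guo, J., and Pawson, S. (2006). Construction and application of covariance functions with variable length-fields. *Quarterly Journal of the Royal Meteorological Society*, 132:1815–1838.

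Glaeser, G. (1958). Étude de quelques algèbres tayloriennes. *Journal d'Analyse Mathématique*, 6:1–124.

Higdon, D., Swall, J., and Kern, J. (1999). Non-stationary spatial modeling. In *Bayesian Statistics 6*, pages 761–768. Oxford University Press.

Hörmander, L. (1973). Oscillatory integrals and multipliers on $FL^p$. *Arkiv för Matematik*, 11:1–11.

Kleiber, W. and Nychka, D. (2012). Nonstationary modeling for multivariate spatial processes. *Journal of Multivariate Analysis*, 112:76–91.

Kleiber, W. and Porcu, E. (2015). Nonstationary matrix covariances: compact support, long range dependence and quasi-arithmetic constructions. *Stochastic Environmental Research and Risk Assessment*, 29:193–204.

Lukić, M. N. and Beder, J. H. (2001). Stochastic processes with sample paths in reproducing kernel Hilbert spaces. *Transactions of the American Mathematical Society*, 353:3945–3969.

Noack, M. M., Risser, M. D., Luo, H., Tekriwal, V., and Pandolfi, R. J. (2025). gp2Scale: a class of compactly supported non-stationary kernels and distributed computing for exact Gaussian processes on 10 million data points. arXiv:2512.06143.

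Paciorek, C. J. and Schervish, M. J. (2006). Spatial modelling using a new class of nonstationary covariance functions. *Environmetrics*, 17:483–506.

Schlather, M. (2010). Some covariance models based on normal scale mixtures. *Bernoulli*, 16(3):780–797.

Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. *Annals of Mathematics*, 39(4):811–841.

Stein, E. M. (1993). *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*. Princeton University Press.

Stein, M. L. (2005). Nonstationary spatial covariance functions. Technical report, University of Chicago.

Taylor, M. E. (1991). *Pseudodifferential Operators and Nonlinear PDE*. Birkhäuser.

Wendland, H. (1995). Piecewise polynomial, positive definite and compactly supported radial functions of minimal degree. *Advances in Computational Mathematics*, 4:389–396.

Widder, D. V. (1941). *The Laplace Transform*. Princeton University Press.

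Zastavnyi, V. P. and Porcu, E. (2011). Characterization theorems for the Gneiting class of space-time covariances. *Bernoulli*, 17(1):456–465.
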